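# Online Allocation with Replenishable Budgets: The Worst Case from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Yang, Li, Islam and Ren, which states that their algorithm OACP is asymptotically competitive under adversarial utilities and adversarial budget replenishment. We evaluate one regularized Lagrangian at three prices and obtain an inequality that holds in every round, including rounds in which the budget runs short. Its sum is their bound, with the same constants, for every learning rate and every admissible reference function. The proof invokes no regret lemma, defines no stopping time, and does not count rejected rounds. We then derive their improved ratio for OACP+, replacing its nested case analysis by a single dichotomy.

## 1 Introduction

In online allocation, an agent spends limited resources on requests that arrive one at a time. A standard method is to price the resources, choose the most profitable allocation at the current prices, and adjust the prices by mirror descent. Balseiro, Lu and Mirrokni [2] showed that this method is asymptotically competitive against an adversary when the budget is fixed.

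Yang, Li, Islam and Ren [1] let the adversary also replenish the budget, up to a storage cap. Their main theorem [1, Theorem 3.1] shows that the algorithm OACP (Opportunistic Allocation with Conservative Pricing) retains the fixed-budget ratio. A second theorem [1, Theorem 3.2] improves the ratio for a variant, OACP+, when some replenishment is guaranteed. The existing proofs contain two kinds of bookkeeping that can be avoided.

- *Separate global estimates.* The proof of the main theorem splits the horizon into accepted and rejected rounds. It bounds the loss on the former by a sum of dual penalties, and controls that sum by an imported regret lemma. It bounds the loss on the latter by their number, which a further estimate then cancels. The fixed-budget proof [2] and the recent analyses of related models [3, 4] follow the same plan.
- *Nested cases for the storage cap.* The analysis of OACP+ introduces an auxiliary budget sequence. It distinguishes whether the cap binds and whether a threshold binds in each of two consecutive frames. It then optimizes the threshold in two regimes.

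**Contributions.** We prove the main theorem of [1] by summing one inequality that is valid in every round (**Theorem 3.1**). The argument, in Appendix A, includes the mirror-descent calculation that [1] cites. The elementary estimates it uses are classical and are credited in Section 4. The simplification is that they become three consecutive comparisons of one function, so the global estimates and their cancellation disappear. Table 1 summarizes the difference.

We also recover the ratio of OACP+ (**Theorem 3.2**). Here it is enough to ask whether the store was ever full during a frame. The learning-augmented results of [1] are separate statements and are not treated here.

| Analysis | Rounds lost to a budget shortage | Dual penalties |
|---|---|---|
| Fixed budget [2, 4] | Stopping time, then cancellation | Summed, then regret lemma |
| OACP [1] | Counted, then cancellation | Summed, then regret lemma |
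| Replenishing actions [3] | Counted, then cancellation | Summed, then regret lemma |
| **OACP, this paper** | Same inequality as all other rounds | Sum never formed |

*Table 1. Structure of the adversarial analyses.*

## 2 Problem Formulation

This section recalls the model of [1].

**Notations.** We write $[N]=\{1,\dots,N\}$, and $e_j$ for the $j$-th unit vector. Inequalities and minima of vectors are taken coordinatewise.

### 2.1 Model

There are $M$ resources and $T$ rounds. The initial budget is $B_1=T\rho\le B_{\max}$, where all coordinates of $\rho$ are positive and $B_{\max}$ is the storage cap. Allocations lie in $\mathcal X=\{x:0\le x\le\bar x\}$.

In round $t$ the agent sees a utility function $f_t$ and is offered a replenishment $\hat E_t\ge0$. It receives $E_t=\min(\hat E_t,B_{\max}-B_t)$, chooses $x_t\in\mathcal X$ with $x_t\le B_t+E_t$, and keeps
$$B_{t+1}=B_t+E_t-x_t .$$
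In particular, $B_t\le B_{\max}$ and $E_t\ge0$ throughout. An episode is a sequence $y=(f_t,\hat E_t)_{t\in[T]}$.

**Assumption 1 (Utilities).** There is $\bar f>0$ such that $f_t(0)=0$ and $0\le f_t(x)\le\bar f$ for all $t\in[T]$ and $x\in\mathcal X$.

### 2.2 Performance Metrics

Let $F_T(y)=\sum_t f_t(x_t)$ be the utility of the algorithm under study, and let $OPT(y)$ be the best feasible utility in hindsight. Dropping the budget constraints gives
$$OPT(y)\le U(y):=\sum_{t=1}^T v_t,\qquad v_t:=\sup_{x\in\mathcal X}f_t(x).$$

**Definition 1 (Asymptotic competitive ratio).** An algorithm achieves the ratio $1/\alpha$ if
$$\limsup_{T\to\infty}\ \sup_y\ \frac1T\bigl(OPT(y)-\alpha F_T(y)\bigr)\le0 .$$

## 3 OACP: A Round-by-Round Analysis

We first describe OACP and state its guarantee, and then turn to OACP+. Both algorithms are due to [1].

### 3.1 The Competitive Algorithm

**Assumption 2 (Reference function).** The function $h:\mathbb R_+^M\to\mathbb R$ is differentiable and $\sigma$-strongly convex in the $\ell_1$-norm. That is, for all $\lambda,\lambda'\ge0$,
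$$V_h(\lambda,\lambda'):=h(\lambda)-h(\lambda')-\nabla h(\lambda')^\top(\lambda-\lambda')\ \ge\ \frac\sigma2\|\lambda-\lambda'\|_1^2 .$$

**Algorithm 1 (OACP).** Fix a price $\mu_1\ge0$ and a learning rate $\eta>0$. In each round $t$:

1. Choose $\hat x_t\in\arg\max_{x\in\mathcal X}\{f_t(x)-\mu_t^\top x\}$.
2. If $\hat x_t\le B_t+E_t$, the round is *accepted*: set $x_t=\hat x_t$ and $g_t=\rho-x_t$. Otherwise it is *rejected*: set $x_t=0$ and $g_t=0$.
3. Set $\mu_{t+1}=\arg\min_{\lambda\ge0}\{g_t^\top\lambda+V_h(\lambda,\mu_t)/\eta\}$.

As in [1], the maximum in Step 1 is assumed to be attained. Ties may be broken arbitrarily. A rejected round leaves the price unchanged, since $\mu_t$ is the only minimizer of $V_h(\cdot,\mu_t)$.

**Key insight.** Give every round an allowance of $\rho$, and credit it with the unspent part $\rho-x_t$ at one fixed price $\mu$. We do this even in rejected rounds, where the algorithm's update ignores the allowance. If $\mu^\top\rho=\bar f/\alpha$, a rejected round pays for itself, so the number of such rounds is irrelevant. If $\mu$ prices only a resource that ran short, the credits of the whole episode add up to at most $\bar f$.

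### 3.2 Performance Analysis

Put
$$\alpha=\max\Bigl\{1,\ \max_{m\in[M]}\frac{\bar x_m}{\rho_m}\Bigr\},\qquad G=\|\rho\|_\infty+\|\bar x\|_\infty .$$
Let $\mathcal M_A$ be the set of resources $m$ such that $\hat x_{t,m}>(B_t+E_t)_m$ for some $t$. Let $D_{\max}$ be the largest value of $V_h(\cdot,\mu_1)$ on the $M+1$ vectors $0$ and $\frac{\bar f}{\alpha\rho_m}e_m$, $m\in[M]$. This number is positive and depends on neither $T$ nor $y$.

**Theorem 3.1.** *Fix any episode $y$ and any $\eta>0$. Let $\mu=0$ if $\mathcal M_A=\varnothing$, and otherwise let $\mu=\frac{\bar f}{\alpha\rho_j}e_j$ for any $j\in\mathcal M_A$. Then OACP satisfies*
$$OPT(y)-\alpha F_T(y)\ \le\ U(y)-\alpha F_T(y)\ \le\ \alpha\bar f+\frac{\alpha G^2\eta T}{2\sigma}+\frac\alpha\eta V_h(\mu,\mu_1).\tag{1}$$
*If $\eta=\frac1G\sqrt{2\sigma D/T}$, where $D>0$ and $V_h(\mu,\mu_1)\le D\le D_{\max}$, the right side is at most*
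$$\alpha\bar f+\alpha G\sqrt{2DT/\sigma},\tag{2}$$
*and OACP achieves the asymptotic competitive ratio $1/\alpha$.*

The proof is in Appendix A. Choosing $j$ to minimize $V_h(\mu,\mu_1)$ gives the bound of [1, Theorem 3.1]. Three points relate the two statements.

- The maximum with $1$ in $\alpha$ makes explicit a convention that [1] records in a footnote and uses in its proof. It is necessary. Take $M=1$, $\rho=2$, $\bar x=1$, $f_t(x)=x$, $h(\lambda)=\lambda^2/2$ and $\mu_1=0$. Then $F_T=OPT=T$, and (1) with $\alpha=1/2$ fails for $\eta=1/9$ and $T>2$.
- The learning rate of [1] is the case $D=V_h(\mu,\mu_1)$, which is covered whenever it is positive. Since $\mu$ depends on the run, we also allow $D=D_{\max}$, which can be computed beforehand.
- The square-root term in (2) is twice the one displayed inside a limit in [1]. Substituting their rate into their bound gives (2), and the limit is unaffected.

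The mirror-descent calculation that remains in the proof reflects the content of the theorem. Take $\bar x=2\rho\le B_{\max}$, $\hat E_t=\bar x$ and $f_t(x)=\mu_t^\top x$. No round is rejected, and every allocation is a maximizer in Step 1, so any sequence with $-\rho\le g_t\le\rho$ can occur. Moreover, $OPT-2F_T=2\sum_t\mu_t^\top g_t$. Thus, up to the additive term $\bar f$, inequality (1) includes the regret bound of mirror descent against the price $0$.

### 3.3 Extension to OACP+ with Minimum Budget Replenishment

#### 3.3.1 The Algorithm

Following the convention of [1], let $T=(2^K-1)T^*$. Since the result is asymptotic, we take $K\ge3$. Frame $i\in[K]$ has $n_i=2^{i-1}T^*$ rounds and ends at round $T_i=(2^i-1)T^*$. Its opening *surplus* is the budget in excess of $\rho$ per remaining round:
$$S_i=B_{T_{i-1}+1}-(T-T_{i-1})\rho .$$
Define a threshold vector $\gamma$ by
$$\gamma_m=\begin{cases}\dfrac{2B_{\max,m}}{3(T+T^*)}-\dfrac{\rho_m}{3}&\text{if }B_{\max,m}\ge(T+T^*)\rho_m,\\[3mm]\dfrac{B_{\max,m}-(T-T^*)\rho_m}{6T^*}&\text{otherwise.}\end{cases}\tag{3}$$
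The parameter chosen in [1, Theorem 3.2] is $\beta_m=2T\gamma_m/B_{\max,m}$.

**Algorithm 2 (OACP+).** At the start of frame $i$, release the extra budget $\Omega_i$, where
$$\Omega_1=0,\qquad \Omega_i=\min(S_i,n_i\gamma)\quad(1<i<K),\qquad \Omega_K=S_K .$$
During the frame, run a fresh copy of OACP with horizon $n_i$, learning rate $\eta_i$, per-round budget $\rho^{(i)}=\rho+\Omega_i/n_i$, and no replenishment. Actual replenishment accumulates in $B_t$ for later frames.

#### 3.3.2 Performance Analysis

**Definition 2 (Minimum replenishment).** An episode has minimum replenishment $E_{\min}\ge0$ if $\sum_{t=(k-1)T^*+1}^{kT^*}\hat E_t\ge E_{\min}$ for every $k\in[T/T^*]$.

Put
$$\Delta\rho=\min\Bigl(\frac{E_{\min}}{2T^*},\gamma\Bigr),\qquad \hat\alpha=\max\Bigl\{1,\ \max_m\frac{\bar x_m}{\rho_m+\Delta\rho_m}\Bigr\},\qquad G_+=G+\frac{\|\beta\|_\infty\|B_{\max}\|_\infty}{2T}.$$
Let $V_i$ denote the divergence $V_h(\mu,\mu_1)$ in Theorem 3.1, for the copy of OACP run in frame $i$.

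**Theorem 3.2.** *Let $\eta_i=\frac1{G_+}\sqrt{2\sigma D_i/n_i}$, where $D_i>0$ and $V_i\le D_i\le D$. On every episode with minimum replenishment $E_{\min}$, OACP+ is feasible and satisfies*
$$OPT(y)-\hat\alpha F_T(y)\le(3T^*+\hat\alpha K)\bar f+20\,\hat\alpha G_+\sqrt{2DT/\sigma}.\tag{4}$$
*For fixed $T^*$ and $D$, and bounded $B_{\max}/T$, it therefore achieves the asymptotic competitive ratio $1/\hat\alpha$.*

The proof is in Appendix B. The ratio is that of [1, Theorem 3.2], whose learning rates correspond to $D_i=V_i$. If all frames restart from the same price $\mu_1$, a valid constant $D$ is the maximum of $V_h(\lambda,\mu_1)$ over $\lambda\ge0$ with $\|\lambda\|_1\le\bar f/\min_m\rho_m$. One may then use $D_i=D$ in every frame.

The proof also explains (3). In both cases, $\gamma$ is the largest threshold for which $n_i\gamma$ is at most one third of the room for surplus in every frame $i\ge2$. If the store fills up, two thirds of that room remain filled at the end of the frame. This suffices for the next frame, which is twice as long.

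## 4 Related Works

The closest works are [1] and [2]. The model, the algorithms and both competitive ratios are from [1]. The idea of choosing a comparison price supported on an exhausted resource is from [2], and our $\mu$ is exactly the one used in [1]. Step (a) of Appendix A is a condensed form of the per-round estimate in those papers. The question of whether the cap binds also occurs in [1, Lemma B.1], where it is used to bound the replenishment received. We use it to bound the budget left at the end of the frame, which removes the other cases. The optimality of $1/\alpha$ is inherited from fixed-budget lower bounds [2, 6] and is not part of the theorem reproved here.

Steps (b) and (c) of Appendix A are the standard one-step analysis of mirror descent [8], and (c) is the three-point identity of Chen and Teboulle [7] combined with first-order optimality. Splitting utility into profit and payment is familiar from online primal-dual analysis [10]. Summing a per-round potential inequality is the method of drift-plus-penalty analysis [9]. Braverman et al. [12] use a single potential for a different pacing algorithm and benchmark.

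Bernasconi et al. [5] and Chiefari, Stradi and Marchesi [3] study replenishment caused by the agent's own actions. Both separate the active rounds from the forced idle ones, and [3] uses the unconstrained benchmark $U(y)$. Chiefari et al. [4] treat general long-term constraints with a stopping-time argument. Kang, Liu and Udwani [11] handle exogenous replenishment in other allocation models by batching.

## 5 Conclusion

The worst-case guarantee of OACP is the sum of one inequality that accepted and rejected rounds both satisfy. Replenishment enters the proof only through $E_t\ge0$. The guarantee of OACP+ follows by applying this bound to each frame, once a single dichotomy has shown that enough budget is carried forward.

## Appendix

## A Proof of Theorem 3.1

Put $\varepsilon=\eta G^2/(2\sigma)$ and
$$L_t(\lambda)=f_t(x_t)+\lambda^\top(\rho-x_t)+\tfrac1\eta V_h(\lambda,\mu_t).$$
We claim that every round satisfies
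$$\frac{v_t}{\alpha}\ \le\ L_t(\mu)-\tfrac1\eta V_h(\mu,\mu_{t+1})+\varepsilon.\tag{5}$$

In a rejected round, $x_t=0$ and $\mu_{t+1}=\mu_t$, so the right side is $\mu^\top\rho+\varepsilon=\bar f/\alpha+\varepsilon$ and (5) holds. In an accepted round, (5) follows by evaluating $L_t$ at $\mu_t$, $\mu_{t+1}$ and $\mu$ in turn.

**(a)** The profit $s=f_t(x_t)-\mu_t^\top x_t$ is maximal over $\mathcal X$, so $s\ge f_t(0)=0$. For every $x\in\mathcal X$, since $x\le\alpha\rho$ and $\alpha\ge1$,
$$f_t(x)\le s+\mu_t^\top x\le\alpha(s+\mu_t^\top\rho)=\alpha L_t(\mu_t).$$

**(b)** With $d=\|\mu_{t+1}-\mu_t\|_1$, the bound $\|\rho-x_t\|_\infty\le G$ and strong convexity give
$$L_t(\mu_t)-L_t(\mu_{t+1})\le Gd-\frac{\sigma d^2}{2\eta}\le\varepsilon .$$

**(c)** The function $L_t-h/\eta$ is affine, and $\mu_{t+1}$ minimizes $L_t$ on $\mathbb R_+^M$. Hence
$$L_t(\mu)-L_t(\mu_{t+1})-\tfrac1\eta V_h(\mu,\mu_{t+1})=\nabla L_t(\mu_{t+1})^\top(\mu-\mu_{t+1})\ge0 .$$

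Now sum (5) over $t\in[T]$. The divergences telescope, and $V_h\ge0$, so
$$\frac{U(y)}\alpha\le F_T(y)+\mu^\top\Bigl(T\rho-\sum_{t=1}^Tx_t\Bigr)+\frac{V_h(\mu,\mu_1)}\eta+T\varepsilon .$$
The inner product vanishes if $\mu=0$. Otherwise resource $j$ ran short in some round $\tau$, and since replenishments and allocations are nonnegative,
$$T\rho_j-\sum_{t=1}^Tx_{t,j}\le(B_\tau+E_\tau)_j<\bar x_j .$$
The inner product is then at most $\bar f\bar x_j/(\alpha\rho_j)\le\bar f$. This proves (1). Substituting $\eta$ gives (2), which is $O(\sqrt T)$ uniformly in $y$ because $D\le D_{\max}$. ∎

## B Proof of Theorem 3.2

Let $C=B_{\max}-(T+T^*)\rho$. Since $n_2=2T^*$ and $n_K=(T+T^*)/2$, definition (3) says that $3\gamma=\rho+\min(C/n_2,C/n_K)$. This is positive because $C\ge-T^*\rho$. Each coordinate of $C/n_i$ is monotone in $i$, so
$$B_{\max}-(T-T_{i-1})\rho=C+n_i\rho\ge3n_i\gamma\qquad(2\le i\le K).\tag{6}$$

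**Frame budgets.** Frame $i$ spends at most $n_i\rho+\Omega_i$. Therefore
$$S_{i+1}\ge S_i-\Omega_i+\sum_{t=T_{i-1}+1}^{T_i}E_t.\tag{7}$$
Starting from $S_1=0$, induction gives $0\le\Omega_i\le S_i$. Each frame's budget is thus in stock when the frame begins, and OACP+ is feasible.

Fix $2\le i<K$, and consider one resource at a time.

- If the store is never full in frame $i$, all offered replenishment is received. By (7),
$$S_{i+1}\ge\frac{n_iE_{\min}}{T^*}=n_{i+1}\frac{E_{\min}}{2T^*}.$$
- If $B_t+E_t=B_{\max}$ in some round of frame $i$, the frame ends with at least $B_{\max}-n_i\rho-\Omega_i$. By (6),
$$S_{i+1}\ge3n_i\gamma-\Omega_i\ge2n_i\gamma=n_{i+1}\gamma .$$

In either case $\Omega_{i+1}\ge\min(S_{i+1},n_{i+1}\gamma)\ge n_{i+1}\Delta\rho$. Hence $\rho^{(i)}\ge\rho+\Delta\rho$ for all $i\ge3$. In the other direction, $\rho^{(i)}\le\rho+\gamma$ for $i<K$, and
$$\rho^{(K)}\le B_{\max}/n_K=2\rho+C/n_K\le2\rho+3\gamma .$$

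**Summing over frames.** Since $G_+\ge G+\|\gamma\|_\infty$, these bounds show that in each frame $i\ge3$ the parameters $\alpha$ and $G$ of Theorem 3.1 are at most $\hat\alpha$ and $3G_+$. Utilities are nonnegative, so (1) gives
$$\sum_{t=T_{i-1}+1}^{T_i}\bigl(v_t-\hat\alpha f_t(x_t)\bigr)\le\hat\alpha\Bigl(\bar f+\frac{9G_+^2\eta_in_i}{2\sigma}+\frac{D_i}{\eta_i}\Bigr)\le\hat\alpha\bar f+5\hat\alpha G_+\sqrt{2Dn_i/\sigma}.$$
The first two frames contribute at most $3T^*\bar f$. Adding the frames and using $\sum_i\sqrt{n_i}\le(2+\sqrt2)\sqrt{n_K}\le4\sqrt T$ proves (4).

Finally, $K=O(\log T)$ and $\hat\alpha\le\alpha$. Also $\beta_m\le4/3$ by (3) and $T\rho\le B_{\max}$, so $G_+$ is bounded when $B_{\max}/T$ is. The right side of (4) is then $O(\sqrt T)$, uniformly in $y$. ∎
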